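# On the High-Power Secrecy Capacity of a Class of Parallel Relay-Eavesdropper Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel relay-eavesdropper channel with a trusted, full-duplex, strictly causal relay. For the discrete memoryless model we prove a single-letter bound on the sum of rate and equivocation. It determines the rate-equivocation region of a family of finite-field channels, on which it halves the secrecy rate allowed by the outer bound of Awan, Zaidi and Vandendorpe. We then treat the real Gaussian model with fixed positive gains and independent noises, in the limit where the relay power $P_2$ grows and the source power is at least $P_2^{1/2+\eta}$ for some fixed $\eta>0$. Suppose that, on every subchannel, the ratio of the relay gain to the source gain is larger at the destination than at the eavesdropper. We then obtain the secrecy capacity in closed form up to a vanishing term, for all noise variances and with no exceptional set of gains. Each subchannel on which this inequality is strictly reversed adds less than $1.3$ bits to the asymptotic gap between our bounds.

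## I. Introduction

Lai and El Gamal [1] introduced the relay-eavesdropper channel, together with an outer bound and schemes such as decode-and-forward (DF) and noise forwarding (NF). Awan, Zaidi and Vandendorpe [2], [3] extended these bounds to parallel subchannels, and capacity results for orthogonal components appear in [4]. In the Gaussian model with fixed gains, the bounds of [2] can be arbitrarily far apart as the powers grow.

More is known when the relay is replaced by a helper that does not hear the source. Structured jamming then gives unbounded rates [5], and the secure degrees of freedom equal $1/2$ for almost all gains [6]. Generalized degrees of freedom are studied in [7], [8], and the degrees of freedom of a diamond network in [9]. These results describe the growth of the capacity but leave its additive constant undetermined.

In this paper we determine that constant for a class of parallel channels with an active relay. We begin with the discrete memoryless (DM) model, where we add a constraint to the outer bound of [2, Theorem 1]. The constraint expresses that the randomness with which the relay protects the message also occupies the destination's output. This tradeoff was identified for deaf helpers by Xie and Ulukus [6], and a related one appears in [9]. We prove it for a causal relay on an arbitrary channel, using an auxiliary receiver in the spirit of [10], [11].

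For the Gaussian model we prove an upper bound that holds at all powers, and a lower bound for the limit $P_2\to\infty$, $P_1\ge P_2^{1/2+\eta}$. Let $\rho_{1l}$ and $\rho_{2l}$ be the relay-to-source power gain ratios on subchannel $l$ at the destination and at the eavesdropper. If $\rho_{1l}>\rho_{2l}$ for all $l$, the bounds differ by $o(1)$. We know of no earlier result of this precision for the model. When some $\rho_{1l}<\rho_{2l}$, we obtain the constant under additional conditions and otherwise only bound it. The case $\rho_{1l}=\rho_{2l}$ is excluded.

The Gaussian converse uses two auxiliary receivers and the noise-coupling argument of multi-antenna wiretap channels [12]. The coding scheme borrows aligned integer jamming from [5], [6], block Markov relaying with backward decoding from [13], [14], and key extraction by binning from [15]. It adds two devices:

- A masking step removes the carry leakage of integer jamming at vanishing cost.
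- A linear recursion, modelled on Schalkwijk and Kailath [16] but run at the relay without feedback, extracts secrecy from the relay's own receiver noise.

Logarithms are to base 2. We write $x^+=\max\{x,0\}$ and $[m]=\{0,\dots,m-1\}$. Bold letters denote sequences over time and subchannels.

## II. The Parallel Relay-Eavesdropper Channel

On subchannel $l\in\{1,\dots,L\}$ the source sends $X_{1l}$ and the relay sends $X_{2l}$. The destination, relay and eavesdropper receive $Y_l$, $Y_{1l}$ and $Y_{2l}$. The channel is memoryless with law $\prod_l p(y_l,y_{1l},y_{2l}|x_{1l},x_{2l})$.

In a code of length $n$, the source maps a uniform message $W$ stochastically to $\mathbf X_1$. The relay's inputs at time $i$ are functions of its outputs before time $i$ and of private randomness $\Omega$. The destination estimates $W$ from $\mathbf Y$.

A pair $(R,R_e)$ is achievable if some sequence of codes has $H(W)/n\to R$, vanishing error probability, and $\liminf H(W|\mathbf Y_2)/n\ge R_e$. As in [2], a rate $R$ is called perfectly secure if $(R,R)$ is achievable. The supremum of such rates is the secrecy capacity $C_s$.

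## III. Discrete Memoryless Channel

### A. Outer bound

Call a channel $\tilde p_l(y_l,y_{1l},g_l|x_{1l},x_{2l})$ *admissible* if the following two conditions hold for each input pair.

1. $(Y_l,Y_{1l})$ has its original law.
2. $(Y_{1l},G_l)$ has the law obtained from $(Y_{1l},Y_{2l})$ by passing $Y_{2l}$ through a fixed channel $w_l(g_l|y_{2l})$.

Thus $G_l$ is a degraded eavesdropper whose coupling with $Y_l$ is free. The choice $G_l=Y_{2l}$ is always admissible.

**Theorem 1.** *For any admissible $\tilde p_1,\dots,\tilde p_L$, every achievable pair satisfies*

$$
\begin{aligned}
R+R_e\le\sum_{l=1}^L\sup\big[\,&I(U_lX_{1l};Y_l)-I(U_lX_{1l};G_l)\\
&+I(X_{1l}X_{2l};G_l)+I(X_{1l};Y_lY_{1l}|X_{2l}G_l)\big],
\end{aligned}\tag{1}
$$

*where the $l$-th supremum is over the laws*

$$p(x_{1l},x_{2l})\,\tilde p_l(y_l,y_{1l},g_l|x_{1l},x_{2l})\,p(u_l|x_{1l},x_{2l},y_{1l}).$$

*Proof:* See Appendix I. ∎

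### B. A class for which the bound is tight

Intersecting (1) with the region of [2, Theorem 1] gives an outer bound that is never larger than that region. It is strictly smaller on the following channels.

**Corollary 1.** *Let subchannel $l$ be given over a finite field $\mathbb F_l$ by $Y_{1l}=X_{1l}$, $Y_l=X_{1l}+\lambda_lX_{2l}$ and $Y_{2l}=X_{1l}+X_{2l}$, with $\lambda_l\notin\{0,1\}$. The rate-equivocation region is*

$$0\le R_e\le R,\qquad R+R_e\le\sum_l\log|\mathbb F_l|.$$

*Proof:* Take $G_l=Y_{2l}$. The last term in (1) vanishes and $H(Y_l|U_lX_{1l})=H(G_l|U_lX_{1l})$, so the bracket equals $H(Y_l)$.

A silent relay achieves $(\sum_l\log|\mathbb F_l|,0)$. For the other corner, the source sends a symbol $S$ twice on each subchannel. The relay sends an independent uniform symbol and then $-S$. The eavesdropper learns nothing, and the destination's second output is $(1-\lambda_l)S$. Time sharing completes the proof. ∎

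*Remark 1.* On these channels [2, Theorem 1] allows $R=R_e=\sum_l\log|\mathbb F_l|$, which is twice the secrecy capacity. In the notation of that theorem, take $V_{1l}=X_{1l}=-X_{2l}$ uniform and the other auxiliaries constant. The subchannels are degraded in the sense of [2, Remark 1]. The same choice therefore shows that the capacity formula stated there does not hold without further restrictions.

## IV. Gaussian Channel

We now take the real model of [2]:

$$
\begin{aligned}
Y_{1l,i}&=X_{1l,i}+Z_{1l,i},\\
Y_{l,i}&=X_{1l,i}+\sqrt{\rho_{1l}}\,X_{2l,i}+Z_{l,i},\\
Y_{2l,i}&=X_{1l,i}+\sqrt{\rho_{2l}}\,X_{2l,i}+Z_{2l,i}.
\end{aligned}\tag{2}
$$

The noises are mutually independent, white and Gaussian, with positive variances $\sigma_{1l}^2$, $\sigma_l^2$ and $\sigma_{2l}^2$. Throughout, $\rho_{1l}$ and $\rho_{2l}$ are positive and $\rho_{1l}\ne\rho_{2l}$.

The average powers of the source and the relay, summed over subchannels, are at most $P_1$ and $P_2$. An *allocation* is a choice of $P_{1l},P_{2l}\ge0$ with $\sum_lP_{1l}\le P_1$ and $\sum_lP_{2l}\le P_2$. Allowing $\Omega$ does not change the capacity here, since the relay can generate it from the noise in one silent slot.

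Define

$$
\lambda_l=\sqrt{\frac{\rho_{1l}}{\rho_{2l}}},\qquad
\nu_l=\max\Big\{\sigma_{2l}^2,\frac{\sigma_l^2}{\lambda_l^2}\Big\},\qquad
\kappa_l=\frac{\nu_l}{\sigma_{1l}^2}+\max\Big\{1,\frac{\nu_l}{\sigma_l^2}\Big\}.\tag{3}
$$

The *high-power limit* means that the gains and variances are fixed and, for some fixed $\eta>0$,

$$P_2\to\infty,\qquad P_1\ge P_2^{1/2+\eta}.\tag{4}$$

This includes every fixed positive ratio $P_1/P_2$.

In the proofs we absorb $\sqrt{\rho_{2l}}$ into $X_{2l}$. The relay's power on subchannel $l$ becomes $q_l=\rho_{2l}P_{2l}$, and

$$Y_l=X_{1l}+\lambda_lX_{2l}+Z_l,\qquad Y_{2l}=X_{1l}+X_{2l}+Z_{2l}.\tag{5}$$

### A. Lower bound on the perfect secrecy rate

Let $\theta_l=1/4$ if both $\rho_{1l}<\rho_{2l}$ and $\rho_{1l}/\sigma_l^2<\rho_{2l}/\sigma_{2l}^2$. Let $\theta_l=1$ otherwise.

**Theorem 2.** *For the channel (2), in the limit (4),*

$$C_s\ge\max\sum_{l=1}^L\frac14\log\frac{\theta_l\kappa_l\Gamma_l^{\rm low}}{\sigma_l^2}-o(1),\tag{6}$$

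*where the maximum is over allocations and*

$$\Gamma_l^{\rm low}=\rho_{1l}P_{2l}+(1-2\lambda_l)^+\min\{P_{1l},\rho_{2l}P_{2l}\}.$$

We code separately on each subchannel, so we drop the index $l$. The scheme is built on a fixed low-power layer, which we call a *basic strategy* of length $k$:

- The source draws a pair $(V,T)$, with $V$ real and $T$ finite-valued. The relay is told $T$ in advance.
- The source's $k$ inputs are functions of $(V,T)$.
- Each relay input depends on $T$, on past relay outputs and on private randomness.
- At the end the relay computes a real vector $Q$ from $T$ and its outputs.

All inputs must have finite second moments. Writing $X_1,X_2,Y,Y_2$ for the $k$-vectors, define the *value* $\Phi$ of the strategy by

$$
\begin{aligned}
k\Phi={}&2I(V;YQ)-2I(V;Y_2)-I(X_1X_2;Y|Q)\\
&-I(Q;VTY_2)-I(T;VY_2).
\end{aligned}\tag{7}
$$

The additive noises make every term finite. The next lemma shows that (7) accounts for the cost of actually delivering $T$ to the relay and $Q$ to the destination.

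**Lemma 1.** *Fix a basic strategy and $\eta>0$. On one subchannel (5), let the source and relay powers $p,q$ satisfy $q\to\infty$ and $p\ge q^{1/2+\eta}$. Then*

$$C_s\ge\frac14\log\frac{\Gamma}{\sigma^2}+\frac\Phi2-o(1),\qquad \Gamma=\lambda^2q+(1-2\lambda)^+\min\{p,q\}.$$

*Proof:* See Appendix II. ∎

**Lemma 2.** *The supremum of $\Phi$ over basic strategies is at least $\frac12\log(\theta\kappa)$.*

*Proof:* **Case $\nu\le\sigma^2$.** Put $\gamma=\nu/\sigma_1^2$, so that $\kappa=1+\gamma$. Fix $a>1$ and let $c=(1+\gamma)a$. Take $T$ constant, $V\sim\mathcal N(0,1)$ and $X_{1,i}=c^{i-1}V$. The relay sends

$$X_{2,1}=0,\qquad X_{2,2}=-cY_{1,1},\qquad X_{2,i+1}=a(X_{2,i}-\gamma Y_{1,i})\quad(i\ge2).$$

The sums $E_i=X_{1,i}+X_{2,i}$ satisfy

$$E_2=-cZ_{1,1},\qquad E_{i+1}=aE_i-a\gamma Z_{1,i}\quad(i\ge2).$$

Only $E_1$ depends on $V$. Hence $I(V;Y_2)=O(1)$, where $O(1)$ means bounded in $k$.

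The destination receives $Y_i=(1-\lambda)X_{1,i}+\lambda E_i+Z_i$. So $Y_k-aY_{k-1}$ equals $(1-\lambda)a\gamma c^{k-2}V$ plus independent Gaussian noise whose variance does not depend on $k$. This gives

$$I(V;Y)\ge k\log c-O(1).$$

Let $E'$ be $E$ plus independent white Gaussian noise of variance $\nu$. For $i\ge2$, the difference $E'_{i+1}-aE'_i$ has variance $\nu(a^2(1+\gamma)+1)$. The chain rule and the Gaussian maximum-entropy bound give

$$\xi:=I(E;E'|V)\le\frac k2\log\big(a^2(1+\gamma)+1\big)+O(1).$$

There are two possibilities.

- If $\nu=\sigma^2/\lambda^2$, take $Q$ constant. Then $I(X_1X_2;Y)=I(V;Y)+\xi$.
- If $\nu=\sigma_2^2$, take $Q$ to be all the relay's outputs. Then $I(X_1X_2;Y|Q)=I(V;Y|Q)$ and $I(Q;VY_2)=I(V;Q)+\xi$.

In both, $k\Phi=I(V;YQ)-\xi-O(1)$. Therefore

$$\liminf_{k\to\infty}\Phi\ge\frac12\log\frac{a^2(1+\gamma)^2}{a^2(1+\gamma)+1},$$

and the right side tends to $\frac12\log\kappa$ as $a\to\infty$.

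**Case $\nu>\sigma^2$.** Take $k=1$. The source draws $T$ and an independent $N_s\sim\mathcal N(0,\tau)$, and sets $V=T+N_s$. The relay draws $N_r\sim\mathcal N(0,g)$. They send

$$X_1=N_s+\frac T{1-\lambda},\qquad X_2=N_r-\frac T{1-\lambda}.$$

Then $Y=V+\lambda N_r+Z$ and $Y_2=N_s+N_r+Z_2$. The relay can compute $Q=V+Z_1$. Put

$$d=\sigma^2+\lambda^2g,\qquad \frac1s=\frac1{\sigma_1^2}+\frac1d,\qquad \frac1t=\frac1{\sigma_2^2+g}+\frac1\tau .$$

Let $\psi(x)=\frac12\log(2\pi ex)$. Let $\varphi(x)$ be the differential entropy of $T$ plus an independent $\mathcal N(0,x)$ variable. Given $Y_2$, the variable $N_s$ is Gaussian with variance $t$, and $T$ is independent of both. Hence

$$
\begin{aligned}
I(V;YQ)&=\varphi(\tau+s)-\psi(s),& I(V;Y_2)&=\varphi(\tau)-\varphi(t),\\
I(Q;VTY_2)&=\varphi(\tau+\sigma_1^2)-\psi(\sigma_1^2),& I(T;VY_2)&=\varphi(t)-\psi(t).
\end{aligned}
$$

Also $I(X_1X_2;Y|Q)\le h(Y-Q)-h(Z)=\psi(d+\sigma_1^2)-\psi(\sigma^2)$.

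Let $T$ run through finite-valued variables of variance at most $\beta$ that converge in law to $\mathcal N(0,\beta)$. Then $\varphi(x)\to\psi(\beta+x)$ for each $x>0$, by the maximum-entropy bound and lower semicontinuity of mutual information. The coefficients of the $\varphi$ terms in (7) sum to zero, so these terms cancel as $\beta\to\infty$. The $\psi$ terms add up to $\frac12\log(\sigma^2t/(sd))$. Letting $\tau\to\infty$ gives

$$\sup\Phi\ge\frac12\log\Big[\frac{\sigma^2(\sigma_2^2+g)}{d}\Big(\frac1{\sigma_1^2}+\frac1d\Big)\Big].$$

If $\nu=\sigma_2^2$, the choice $g=0$ makes the bracket equal to $\kappa$. Otherwise $\nu=\sigma^2/\lambda^2$ exceeds both $\sigma^2$ and $\sigma_2^2$, which is exactly the case $\theta=1/4$. Then $g=\nu$ gives $d=2\sigma^2$ and a bracket of at least $\kappa/4$. ∎

*Proof of Theorem 2:* Fix $0<\epsilon<1$. Replace a maximizing allocation by

$$P'_{jl}=(1-\epsilon)P_{jl}+\epsilon P_j/L,\qquad j=1,2.\tag{8}$$

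The new value of $\Gamma_l^{\rm low}$ is at least $(1-\epsilon)\Gamma_l^{\rm low}+\epsilon\rho_{1l}P_2/L$. Each subchannel now satisfies the hypothesis of Lemma 1 with $\eta/2$ in place of $\eta$. Apply Lemmas 1 and 2 with independent codes on the subchannels, add the rates, and let $\epsilon\to0$. ∎

### B. Upper bound on the perfect secrecy rate

**Theorem 3.** *For the channel (2) and all $P_1,P_2$,*

$$C_s\le R^{\rm up}:=\max\sum_{l=1}^L\frac14\log\frac{\kappa_l\Gamma_l^{\rm up}}{\sigma_l^2},\tag{9}$$

*where the maximum is over allocations and, with $\mu_l=|\lambda_l-1|$,*

$$
\begin{aligned}
\Gamma_l^{\rm up}={}&\min\Big\{\big(\sqrt{P_{1l}}+\sqrt{\rho_{1l}P_{2l}}\big)^2,\ (1+\mu_l)^2\rho_{2l}P_{2l}\Big\}\\
&+(1+1/\mu_l)(\sigma_l^2+\sigma_{2l}^2).
\end{aligned}\tag{10}
$$

*Proof:* Take codes achieving $(R,R)$. Let $P_{1l},P_{2l}$ be their average powers, and put $M=(W,\mathbf X_1)$. Below, $\epsilon_n\to0$. We bound $R$ twice, with $h(\mathbf Y|M)$ appearing with opposite signs.

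**First auxiliary receiver.** Let $G_l=X_{1l}+X_{2l}+Z'_l$, where $Z'_l\sim\mathcal N(0,\nu_l)$ is independent of $Z_{1l}$. Couple $Z_l$ and $Z'_l$ so that the one with the larger variance equals the other plus independent noise. This is admissible because $\nu_l\ge\sigma_{2l}^2$.

Inequality (15) of Appendix I holds with differential entropies, by the same proof. It gives

$$nR\le\sum_jI(X_{1j};Y_jY_{1j}|G_j\Pi_j)+I(\mathbf X_2;\mathbf G|M)+n\epsilon_n .$$

Here $j$ runs over pairs of a time and a subchannel, and $\Pi_j$ contains $\Omega$ and all earlier outputs.

Fix an index $j$ on subchannel $l$. Given $\Pi_j$, the input $X_{2j}$ is known, so the three outputs are noisy copies of $X_{1j}$. They have a sufficient statistic $S=X_{1j}+\tilde Z$, where

$$\frac1{\operatorname{Var}\tilde Z}=\frac1{\sigma_{1l}^2}+\frac1{\min\{\sigma_l^2,\nu_l\}}=\frac{\kappa_l}{\nu_l}.$$

Moreover, $X_{1j}+Z'_j$ equals $S$ plus noise independent of $(S,\Pi_j)$. Hence

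$$
\begin{aligned}
I(X_{1j};Y_jY_{1j}|G_j\Pi_j)&=h(S|\Pi_j)-h(X_{1j}+Z'_j|\Pi_j)+\tfrac12\log\kappa_l\\
&\le\tfrac12\log\kappa_l .
\end{aligned}
$$

The pair $(M,\mathbf X_2)$ is independent of $(\mathbf Z,\mathbf Z')$. Given $M$, the sequences $\mathbf G$ and $\mathbf Y$ are equivalent to observations of $\mathbf X_2$ with noise variances $\nu_l$ and $\sigma_l^2/\lambda_l^2\le\nu_l$. So $I(\mathbf X_2;\mathbf G|M)\le I(\mathbf X_2;\mathbf Y|M)$, and

$$nR\le\frac n2\sum_l\log\kappa_l+h(\mathbf Y|M)-h(\mathbf Z)+n\epsilon_n.\tag{11}$$

**Second auxiliary receiver.** Let $\mathcal A$ be the set of subchannels on which the second entry of the minimum in (10) is the smaller one. For $l\in\mathcal A$, let $G'_l$ be $X_{1l}+X_{2l}$ plus fresh independent Gaussian noise of variance $g_l=\mu_lq_l+\sigma_{2l}^2$. This receiver is stochastically degraded with respect to the eavesdropper. Secrecy and Fano's inequality give

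$$
\begin{aligned}
nR-n\epsilon_n&\le I(W;\mathbf Y|\mathbf G')\le I(M;\mathbf Y|\mathbf G')\\
&=h(\mathbf Y|\mathbf G')+I(\mathbf Y;\mathbf G'|M)-h(\mathbf Y|M).
\end{aligned}\tag{12}
$$

Since $\mathbf Y\to(M,\mathbf X_2)\to\mathbf G'$ is a Markov chain and $q_l/g_l\le1/\mu_l$,

$$I(\mathbf Y;\mathbf G'|M)\le I(\mathbf X_2;\mathbf G'|M)\le\frac n2\sum_{l\in\mathcal A}\log(1+1/\mu_l).$$

To bound $h(\mathbf Y|\mathbf G')$, apply the maximum-entropy bound to $Y_l-G'_l$ for $l\in\mathcal A$ and to $Y_l$ otherwise. The first has average power $\mu_l^2q_l+g_l+\sigma_l^2$. The second has average power at most $(\sqrt{P_{1l}}+\lambda_l\sqrt{q_l})^2+\sigma_l^2$. Furthermore,

$$(1+1/\mu_l)(\mu_l^2q_l+g_l+\sigma_l^2)=(1+\mu_l)^2q_l+(1+1/\mu_l)(\sigma_l^2+\sigma_{2l}^2).$$

Thus (12) yields

$$nR\le\frac n2\sum_l\log(2\pi e\,\Gamma_l^{\rm up})-h(\mathbf Y|M)+n\epsilon_n.\tag{13}$$

Adding (11) and (13) proves (9). ∎

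We can now state the main result.

**Theorem 4.** *Consider the channel (2) in the limit (4).*

*(a) If $\rho_{1l}>\rho_{2l}$ for every $l$, then*

$$\boxed{\;C_s=\sum_{l=1}^L\frac14\log\frac{\kappa_l\,\rho_{1l}P_2}{L\,\sigma_l^2}+o(1).\;}\tag{14}$$

*(b) Formula (14) also holds if $P_1/P_2\to0$ and $\theta_l=1$ for every $l$.*

*(c) In general, if $L'$ subchannels have $\rho_{1l}<\rho_{2l}$, then*

$$0\le R^{\rm up}-C_s\le\frac{L'}2\log6+o(1).$$

*Proof:* We first prove (a) and (b).

**Upper Bound:** In both cases $\Gamma_l^{\rm up}\le\rho_{1l}(P_{2l}+o(P_2))$, uniformly over allocations. For (a), use the second entry of the minimum in (10) and $1+\mu_l=\lambda_l$. For (b), use the first entry. Theorem 3 and concavity of the logarithm then bound $C_s$ by the right side of (14).

**Lower Bound:** Take $P_{2l}=P_2/L$ in Theorem 2. Every $\theta_l$ equals 1.

For (c), we compare the minimum in (10) with $\Gamma_l^{\rm low}$. If $\lambda_l>1$, it is at most $\Gamma_l^{\rm low}$. If $\lambda_l<1$, it is at most $9\Gamma_l^{\rm low}$, as the following cases show. We drop $l$ and write $p=P_{1l}$.

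- If $\lambda\ge\frac12$, then $(2-\lambda)^2q\le9\lambda^2q$.
- If $\lambda<\frac12$ and $p\ge q$, then $(2-\lambda)^2q\le9(1-\lambda)^2q=9\Gamma^{\rm low}$.
- If $\lambda<\frac12$ and $p<q$, then $\Gamma^{\rm low}\ge\max\{\lambda^2q,p/4\}$, so $\sqrt p+\lambda\sqrt q\le3\sqrt{\Gamma^{\rm low}}$.

Now apply (8) to an allocation attaining $R^{\rm up}$, and use the result in (6). For large $P_2$, the added term $\epsilon\rho_{1l}P_2/L$ absorbs the constant term of (10). As $\epsilon\to0$, a subchannel with $\lambda_l>1$ contributes no gap. One with $\lambda_l<1$ contributes at most $\frac14\log(9/\theta_l)\le\frac12\log6$. ∎

## V. Numerical Results

Let $L=1$, $\rho_1=4$, $\rho_2=1$ and $P_1=P_2=P$, with all noise variances equal to 1. Then $\kappa=2$ and

$$R^{\rm up}=\tfrac14\log(8P+8),\qquad C_s=\tfrac14\log(8P)+o(1).$$

The upper bound of [2, Theorem 3] is at least $\frac12\log(1+P)$, as the choice $X_2=-X_1$ shows. The DF/NF lower bound of [2, Corollary 1] stays below 1 bit at every power. The table compares the two upper bounds in bits per channel use.

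| $P$ | 20 dB | 40 dB | 60 dB |
|---|---|---|---|
| $\frac12\log(1+P)$, a lower estimate of the bound in [2] | 3.33 | 6.64 | 9.97 |
| $R^{\rm up}$ of Theorem 3 | 2.41 | 4.07 | 5.73 |

Theorem 2 is asymptotic, and we do not claim that the last row is attained at these powers.

Next keep the gains and $\sigma^2=1$, but let $\sigma_2^2\le1/4$ and let $\sigma_1^2$ be arbitrary. Then (14) becomes

$$C_s=\tfrac14\log\big((4+\sigma_1^{-2})P\big)+o(1).$$

The eavesdropper's noise level has dropped out. The quality of the source-relay link still affects the constant, even when the eavesdropper hears the source better than the relay does.

## Appendix I: Proof of Theorem 1

Take codes achieving $(R,R_e)$ and run them on $\prod_l\tilde p_l$. The inputs depend on the outputs only through $\mathbf Y_1$. By admissibility, the error probability is therefore unchanged and $H(W|\mathbf G)\ge H(W|\mathbf Y_2)$.

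Number the $nL$ pairs (time, subchannel) by $j$, in order of time. Put

$$M=(W,\mathbf X_1),\qquad \Pi_j=\big(\Omega,(Y_{j'},Y_{1j'},G_{j'})_{j'<j}\big).$$

Then $X_{2j}$ is a function of $\Pi_j$. Given $(X_{1j},X_{2j})$, the $j$-th outputs are independent of $(M,\Pi_j)$.

**a) Equivocation.** We have

$$
\begin{aligned}
nR_e-n\epsilon_n&\overset{(a)}\le I(W;\mathbf Y|\mathbf G)\le I(M;\mathbf Y\mathbf Y_1\Omega|\mathbf G)\\
&\overset{(b)}=I(M;\mathbf Y\mathbf Y_1\mathbf G|\Omega)-H(\mathbf G)+H(\mathbf G|M)\\
&\overset{(c)}=\sum_j\big[I(X_{1j};Y_jY_{1j}|G_j\Pi_j)+H(G_j|\Pi_j)-H(G_j|X_{1j}X_{2j})\big]\\
&\qquad-H(\mathbf G)+H(\mathbf G|M)\\
&\overset{(d)}\le\sum_j\big[I(X_{1j};Y_jY_{1j}|G_j\Pi_j)-H(G_j|X_{1j}X_{2j})\big]+H(\mathbf G|M).
\end{aligned}\tag{15}
$$

Here (a) is Fano's inequality, and (b) uses the independence of $M$ and $\Omega$. Step (c) is the chain rule with memorylessness, and (d) uses $H(G_j|\Pi_j)\le H(G_j|G_{<j})$. Memorylessness also gives

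$$I(X_{1j};Y_jY_{1j}|G_j\Pi_j)\le I(X_{1j};Y_jY_{1j}|X_{2j}G_j).$$

**b) Rate.** By Fano's inequality,

$$nR-n\epsilon_n\le I(M;\mathbf Y)\le\sum_jH(Y_j)-H(\mathbf Y|M).\tag{16}$$

**c) Sum.** Let $U_j=(M,Y_{<j},G_{>j})$, which determines $X_{1j}$. Then

$$H(Y_{<j}G_{\ge j}|M)-H(Y_{\le j}G_{>j}|M)=H(G_j|U_j)-H(Y_j|U_j).$$

Summed over $j$, the left side telescopes to $H(\mathbf G|M)-H(\mathbf Y|M)$; this is a form of the identity in [17, Lemma 7]. Adding (15) and (16) therefore bounds $n(R+R_e-2\epsilon_n)$ by

$$\sum_j\big[H(Y_j)-H(Y_j|U_j)+H(G_j|U_j)-H(G_j|X_{1j}X_{2j})+I(X_{1j};Y_jY_{1j}|X_{2j}G_j)\big].$$

Each summand is the bracket of (1). Given $(M,\Omega,\mathbf Y_1)$, the pairs $(Y_j,G_j)$ are independent, and the law of the $j$-th pair depends only on $(X_{1j},X_{2j},Y_{1j})$. So $U_j\to(X_{1j},X_{2j},Y_{1j})\to(Y_j,G_j)$ is a Markov chain, and each summand is at most the supremum for its subchannel. ∎

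## Appendix II: Proof of Lemma 1

We use three standard facts.

**(F1)** On a memoryless wiretap channel with finite input $W$ and arbitrary outputs, the secrecy capacity is at least $I(W;\mathbf Y)-I(W;\mathbf Y_2)$ for every input law [17], [18].

**(F2)** Let $(A,B)$ be a random pair with $A$ finite-valued, and let $\epsilon>0$. For $n$ i.i.d. copies there is a map $f$ of $A^n$ into $\lceil n(H(A|B)+\epsilon)\rceil$ bits such that $A^n$ can be recovered from $(f(A^n),B^n)$ with error probability $O(1/n)$. This is Slepian–Wolf binning [19] with Chebyshev's inequality. Fano's inequality then gives $H(f(A^n)|B^n)\ge nH(A|B)-O(1)$.

**(F3)** If two observations coincide outside an event of probability $\delta$, their mutual informations with a finite-valued $W$ differ by at most $1+\delta\log|\mathcal W|$. This follows by conditioning on the indicator of the event.

We construct one finite transmission and then apply (F1) to independent repetitions of it.

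**a) Parameters.** We may assume $\eta\le1/2$ and $p\le q$. Fix $0<\epsilon<1/3$.

Replace $Q$ by a finite quantization. Since $I(X_1X_2;Y|Q)=I(X_1X_2;Y)-I(Q;Y)$, a fine enough quantization changes (7) by at most $\epsilon$. Choose also a finite quantization $V'$ of $V$ with $I(V';YQ)\ge I(V;YQ)-\epsilon$. Put

$$\Lambda=\log q,\quad n=\Delta=\lceil\Lambda^4\rceil,\quad B=\lceil\Lambda^2\rceil,\quad \alpha=\lfloor\Lambda/8\rfloor,\quad K=\lceil1/\epsilon\rceil .$$

All limits are for $q\to\infty$. In terms written $O(\epsilon n)$ or $O(\epsilon)$, the constant depends only on $k$, once $q$ is large. Other constants may depend on $\epsilon$, the channel and the strategy.

For $n$ independent runs of the basic strategy, (F2) supplies four maps. Their lengths are rounded up to integers.

| Map | Recovers | Side information | Length |
|---|---|---|---|
| $f_1$ | $T^n$ | none | $\ell_1=n(H(T)+\epsilon)$ |
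| $f_2$ | $T^n$ | $V^n,Y_2^n$ | $\ell_2=n(H(T\mid VY_2)+\epsilon)$ |
| $f_3$ | $Q^n$ | $Y^n$ | $\ell_3=n(H(Q\mid Y)+\epsilon)$ |
| $f_4$ | $Q^n$ | $V^n,T^n,Y_2^n$ | $\ell_4=n(H(Q\mid VTY_2)+\epsilon)$ |

**b) Integer layer.** In a slot, the source holds an integer $S$ and the relay holds an integer $J$. They use one of two formats.

In the *plain format*, $S,J\in[2^\alpha]$ and the inputs are $\Delta S$ and $\Delta J$. Put $\Sigma=S+J$.

In the *masked format* with parameters $(m,K_1,K_2)$, we have $S\in[mK_2]$. The source draws $D$ uniformly from $[K_1]$ and tells the relay beforehand the number

$$A=\lfloor S/m\rfloor+D\in[K_1+K_2].$$

The source and relay inputs are

$$\Delta\Big(S-mA+\frac{mA}{1-\lambda}\Big)\qquad\text{and}\qquad\Delta\Big(J-\frac{mA}{1-\lambda}\Big).$$

Put $\Sigma=(S\bmod m)+J-mD$.

In both formats this layer contributes $\Delta(S+\lambda J)$ at the destination and $\Delta\Sigma$ at the eavesdropper. Thus $D$ hides the carry from the eavesdropper without appearing at the destination in that slot. At the end of the slot, the relay subtracts the terms it knows and finds $S$ by rounding.

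**c) One block.** Each of the blocks $1,\dots,B$ uses fresh independent randomness and has four phases. The integer $m$ is fixed in step d).

1. *Advice*, $N_1$ slots in the plain format. The $J$'s are uniform. The $S$'s carry $f_1(T^n)$ and all the numbers $A$ for phases 2 and 3.
2. *Main phase*, $nk$ slots in the masked format $(m,K,K^2)$. The $S$'s are uniform, and the $J$'s are uniform on $[m]$. The inputs of $n$ runs of the basic strategy are added. The relay removes the integer layer from each output before using that output in the basic strategy.
3. *Report*, $N_3=\lceil\ell_3/\alpha\rceil$ slots in the masked format $(1,2^\alpha,2^\alpha)$. The $S$'s are uniform, and the symbols $J\in[2^\alpha]$ carry $f_3(Q^n)$.
4. *Key phase*, $N_4=\lceil\ell_4/\alpha\rceil$ slots in the plain format. The $S$'s are uniform, and the $J$'s carry $f_4(Q^n)$.

It suffices to take

$$N_1=\big\lceil\big(\ell_1+nk\log(K^2+K)+N_3(\alpha+1)\big)/\alpha\big\rceil .$$

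The block length is then $N=nk+O(n/\Lambda)$.

For block $b$, let $F_b$ consist of $f_2(T^n)$ and the $S$'s of phases 2 and 3. Let $C_b$ consist of the residues $\Sigma\bmod m$ of phase 2. At the end of the block the relay knows both, and the source knows $F_b$. Their alphabets satisfy

$$\log|\mathcal F|=nk\log(mK^2)+N_3\alpha+\ell_2,\qquad\log|\mathcal C|=nk\log m .$$

**d) Gaussian layer.** Let $u=(1-2\epsilon)p$ if $\lambda<1/2$, and $u=\epsilon p$ otherwise. Let $v=(1-\epsilon)q-u$. Then $u,v\ge\epsilon p$ and

$$\Gamma':=(1-\lambda)^2u+\lambda^2v\ge(1-2\epsilon)\Gamma .$$

For each $b=2,\dots,B+1$, draw independent public codebooks $\{\mathbf u_b(f)\}_{f\in\mathcal F}$ and $\{\mathbf v_b(c)\}_{c\in\mathcal C}$ of length $N$. Their entries are i.i.d. $\mathcal N(0,u)$ and $\mathcal N(0,v)$.

In block $b$, the source adds $\mathbf u_b(F_{b-1})$ to its input, and the relay adds $\mathbf v_b(C_{b-1})-\mathbf u_b(F_{b-1})$. The relay subtracts $\mathbf u_b(F_{b-1})$ from its output. Block $B+1$ carries only this layer. The eavesdropper receives from this layer only $\mathbf v_b(C_{b-1})$.

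Put

$$\omega=n(h(Y)+\epsilon)+(N_1+N_3+N_4)\log\big(2(2+\lambda)2^\alpha\Delta\big)=O(n).$$

Let $m$ be the largest integer such that

$$\log|\mathcal F|+\log|\mathcal C|+\omega\le\frac N2\log(2\pi e^{1-\epsilon}\Gamma')-\epsilon n.\tag{17}$$

Then $\log m=\Lambda/4+O(1)$, and (17) is an equality up to $o(n)$. We have $(N_1+N_3+N_4)\log\Delta=o(n)$, and $\log(K^2+K)=\log K^2+O(\epsilon)$. Substituting the lengths in (17) gives

$$2nk\log(mK^2)+\ell_1+\ell_2+3\ell_3+\ell_4+nh(Y)=\frac N2\log(2\pi e\Gamma')+O(\epsilon n).\tag{18}$$

A node falls silent for the rest of a block if its next symbol would take its energy in that block above its budget, $Np$ or $Nq$. The power constraints therefore hold surely.

**e) Decoding and errors.** Consider the *ideal system*, in which every decision is replaced by the correct value and there is no energy limit. The actual system agrees with it unless a decision fails or a budget is exceeded in the ideal system. We bound the probability of these events.

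The destination decodes backwards. Suppose it knows $(F_b,C_b)$. In phase 2 it then knows $S$, and it knows $J$ because $\Sigma\equiv S+J\pmod m$. It removes the integer layer from phase 2 and the terms $\Delta S$ from phase 3. For $b\ge2$ this leaves

$$\mathbf y=(1-\lambda)\mathbf u_b(F_{b-1})+\lambda\mathbf v_b(C_{b-1})+\Xi_b,$$

where $(F_{b-1},C_{b-1},\Xi_b)$ is independent of the codebooks. For $b=1$ only $\Xi_1$ remains.

In phase 2, $\Xi_b$ equals $Y^n$. The density $p_Y$ is bounded, and $Y$ has a finite second moment. The bound $\Pr(p_Y(Y)\le2^{-x})\le\Pr(|Y|>r)+O(r^k2^{-x})$, with $r=2^{x/(2k)}$, shows that $\log p_Y(Y)$ has finite variance. So with probability $1-O(1/n)$, the density of $Y^n$ at its observed value is at least $2^{-n(h(Y)+\epsilon)}$.

In the other phases, the entries of $\Xi_b$ have magnitude at most $(2+\lambda)2^\alpha\Delta$, unless a noise sample exceeds $\Delta/2$ in magnitude. Hence, with probability $1-O(1/n)$, $\Xi_b$ lies in a fixed set $\mathcal T_b$ of volume at most $2^\omega$. The same holds in block $B+1$, where nothing needs to be removed and $\Xi_b$ is pure noise, because $h(Y)\ge\frac k2\log(2\pi e\sigma^2)$.

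The destination looks for the unique pair $(f,c)$ for which $\mathbf x=(1-\lambda)\mathbf u_b(f)+\lambda\mathbf v_b(c)$ satisfies

$$\mathbf y-\mathbf x\in\mathcal T_b,\qquad|\mathbf x|^2\ge(1-\epsilon)N\Gamma'.$$

The true pair fails this test with probability $O(1/n)$. Wrong pairs are of two kinds.

- If both indices are wrong, $\mathbf x$ is independent of $\mathbf y$. Where the norm condition holds, its density is at most $(2\pi e^{1-\epsilon}\Gamma')^{-N/2}$. By (17), these pairs contribute at most $2^{-\epsilon n}$.
- If one index is wrong, condition on everything except the wrong codeword. The density of $\mathbf x$ is then at most $2^{O(N)}p^{-N/2}$. These pairs contribute at most $2^{N\Lambda/4+O(N)}p^{-N/2}\le2^{-N(\eta\Lambda/2-O(1))}$.

The destination thus obtains $(F_{b-1},C_{b-1})$ and $\Xi_b$, and in particular $Y^n$. By rounding in phase 3 it finds $f_3(Q^n)$, and from this it recovers $Q^n$. It computes $f_4(Q^n)$, subtracts the relay's terms in phase 4, and finds the $S$'s of that phase by rounding.

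Each rounding, at either node, fails with probability $O(\Delta^{-2})$ by Chebyshev's inequality. Each recovery by (F2) fails with probability $O(1/n)$.

The integer layer and the basic strategy have mean energy at most $q^{1/2+o(1)}$ per slot. By Markov's inequality, their energy in a block exceeds $Np/n$ with probability $O(1/n)$. The Gaussian layer exceeds $1+\epsilon$ times its mean energy with probability $O(1/n)$. Since $u\le(1-2\epsilon)p$ and $u+v=(1-\epsilon)q$, the triangle inequality shows that neither budget is exceeded outside these events, for large $q$.

The total failure probability is therefore $\delta=O(B/n)=O(\Lambda^{-2})$.

**f) Information at the two receivers.** Let $W_b$ consist of $F_b$, $V'^n$ and the $S$'s of phase 4. Put $W=(W_1,\dots,W_B)$.

In the ideal system the destination knows $F_b$, $Y^n$, $Q^n$ and the $S$'s of phase 4. By (F2), $H(f_2|V'^n)\ge H(f_2|V^nY_2^n)\ge\ell_2-O(\epsilon n)$. The destination's information about $W_b$ is therefore at least

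$$nk\log(mK^2)+\ell_2+\ell_3+\ell_4+nI(V;YQ)-O(\epsilon n).\tag{19}$$

Give the eavesdropper $Y_2^n$ and all the integers $\Sigma$ of every block. These determine every $C_b$. Together with the codebooks and independent noise, they determine its whole observation in the ideal system. The pairs formed by $W_b$ and the enhanced observation of block $b$ are independent across blocks.

Within a block we apply the chain rule in the following order.

1. *The outputs $Y_2^n$.* By (F2), they reveal at most
$$I(V^nf_2;Y_2^n)\le nI(V;Y_2)+\ell_2-H(f_2|V^nY_2^n)=nI(V;Y_2)+O(\epsilon n).$$
2. *Phase 4.* Its sums have entropy at most $N_4(\alpha+1)$. Given $(W_b,Y_2^n)$, they have entropy at least $H(f_4|V^nT^nY_2^n)\ge\ell_4-O(\epsilon n)$. They add $O(\epsilon n)$.
3. *Phase 2.* Each $J-mD$ is uniform on $mK$ values and independent of $W_b$ and everything listed so far. Each $\Sigma$ takes at most $m(K+1)$ values. These sums add at most $nk\log(1+1/K)=O(\epsilon n)$.
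4. *Phase 3.* Each sum takes at most $2^{\alpha+1}$ values. It contains a term $D$, uniform on $[2^\alpha]$ and independent of the rest of the sum, of $W_b$ and of everything listed so far. These sums add at most $N_3$.
5. *Phase 1.* The same argument applies with the fresh uniform $J$ in place of $D$. These sums add at most $N_1$.

The leakage per block is thus at most $nI(V;Y_2)+O(\epsilon n)$.

**g) The rate.** Let $\mathsf I$ be (19) minus this leakage. By (18),

$$
\begin{aligned}
2\mathsf I\ge{}&\frac N2\log(2\pi e\Gamma')-nh(Y)-(\ell_1-\ell_2)-(\ell_3-\ell_4)\\
&+2n\big[I(V;YQ)-I(V;Y_2)\big]-O(\epsilon n).
\end{aligned}
$$

Up to rounding,

$$\ell_1-\ell_2=nI(T;VY_2),\qquad \ell_3-\ell_4=n\big[I(Q;VTY_2)-I(Q;Y)\big].$$

Also $h(Y)-I(Q;Y)=I(X_1X_2;Y|Q)+\frac k2\log(2\pi e\sigma^2)$. Using (7), $N=nk+o(n)$ and $\Gamma'\ge(1-2\epsilon)\Gamma$, we obtain

$$2\mathsf I\ge\frac N2\log\frac{\Gamma}{\sigma^2}+nk\Phi-O(\epsilon n).$$

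Since $\log|\mathcal W|=O(BN\Lambda)$, (F3) shows that passing to the actual system costs $O(\delta\Lambda)+o(1)=o(1)$ per slot. The extra block costs $O(\Lambda/B)=o(1)$ per slot.

Fix codebooks for which $I(W;\mathbf Y)-I(W;\mathbf Y_2)$ is at least its average. Given $W$, the source draws its remaining variables from their conditional law. This defines a wiretap channel with finite input $W$, and every input meets the power constraints. By (F1),

$$C_s\ge\frac14\log\frac\Gamma{\sigma^2}+\frac\Phi2-O(\epsilon)-o(1).$$

As $\epsilon$ is arbitrary, the lemma follows. ∎
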